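# On the Number of Ranks Needed for Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many degrees of disbelief does a natural conditional (or ranking) function need in order to have a given pattern of conditional independence? For $m$ variables with $k$ values each, ranks up to $k^m2^{k^m}$ always suffice. The paper shows that, for each fixed $k\ge2$ and large $m$, this is optimal up to a constant factor in the exponent, and that the hard patterns remain hard when the variables are given larger finite ranges. If arbitrary finite ranges are admitted from the start, the number of distinct ranks needed in the worst case grows faster than every computable function of $m$. Both lower bounds rest on a method of expressing linear equations between ranks by independence statements.

&nbsp;

In 1994, Wolfgang Spohn closed his survey of the laws of conditional independence with a conjecture. Given finitely many variables with finite ranges, one should be able to compute a number $n$ such that any alleged law refuted by some natural conditional function is already refuted by one whose values do not exceed $n$. He needed only the existence of such a bound, and so he did not ask how large it is. As far as I know, nobody has asked since.

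That is the question of this note. The conjecture is true, by a standard argument. What is surprising is that the enormous bound delivered by this argument is essentially the right one. I shall also ask whether ranks can be saved by giving the variables more values, and we shall see that in general they cannot.

Let $I$ be a finite set of variables, each with a finite non-empty range. For $S\subseteq I$, an *$S$-state* assigns a value to each variable in $S$. The set of all $I$-states is $\Omega$.

**Definition 1:** A *natural conditional function* or *NCF* over $I$ is a function $\kappa$ from $\Omega$ into the natural numbers with minimum $0$. Its values are called *ranks*. For an $S$-state $x$, $\kappa(x)$ is the least rank of an $I$-state extending $x$. For disjoint $K,L,M\subseteq I$, we write $K\perp_\kappa L/M$ iff
$$\kappa(x,y,z)+\kappa(z)=\kappa(x,z)+\kappa(y,z)$$
for all $K$-states $x$, $L$-states $y$, and $M$-states $z$. The relation $\perp_\kappa$ is the *pattern* of $\kappa$.

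I shall freely use two elementary reformulations of $K\perp_\kappa L/M$. The first is that $\kappa(x,y,z)$ is the sum of a function of $(x,z)$ and a function of $(y,z)$. The second is that always
$$\kappa(x,y,z)-\kappa(x',y,z)-\kappa(x,y',z)+\kappa(x',y',z)=0.\tag{D}$$
Sets $K_1,\dots,K_t$ are *mutually independent* given $M$ iff each is independent of the union of the others given $M$. Equivalently, their joint rank with $M$ is a sum of $t$ terms, the $j$-th depending only on $K_j\cup M$. An empty $M$ is not mentioned. Patterns refer to variables and not to their values, so NCFs with different ranges may have the same pattern.

**Definition 2:** $n(m,k)$ is the least $n$ such that each NCF over $m$ variables with $k$ values each shares its pattern with an NCF over the same ranges whose ranks are at most $n$.

This is Spohn's number. For, a truth-functional compound of independence statements is true or false according to the pattern alone, and each pattern is described by such a compound.

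Why should one want to know it? Judgments of irrelevance are commonly taken to be the qualitative part of an epistemic state, the part one can settle before turning to numbers. Ranks, in turn, are recommended as being coarser than probabilities. So one would like to know how fine a scale of disbelief the qualitative judgments may commit us to. There is also a practical reason: whoever searches for a counter-example among NCFs with small ranks needs to know what a failure shows.

What is known? Hunter (1991) showed that the graphoids generated by causal lists are patterns. Studený (1995) showed that patterns are closed under intersection and have no finite axiomatization. Hannula (2023) treats NCFs within a general theory of independence over semirings. None of these results says how large the ranks must be. The nearest quantitative work I know of concerns other constraints: Komo and Beierle (2020) find exponentially large parameters in a special kind of ranking model for sets of conditionals, and Håstad (1994) shows that a determinant bound on the weights of threshold functions is essentially attained. A determinant bound is also where we start.

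**Theorem 1:** Each NCF shares its pattern with an NCF over the same ranges whose ranks are at most $|\Omega|\cdot2^{|\Omega|}$.

This confirms the conjecture.¹ All proofs are in the appendix.

The bound looks wasteful. It is approached only if a fixed fraction of all possibilities take part in something like one long chain of doublings. But independence statements cannot even name individual possibilities, since they speak about all values of their variables at once. Nevertheless we have

**Theorem 2:** For each $k\ge2$ there is a constant $c$ with the following property. For each $m\ge c$ there is an NCF over $m$ variables with $k$ values each such that every NCF with the same pattern, whatever its finite ranges, has a rank of at least $2^{k^{m-c}}$. Hence, for $m\ge c$,
$$k^{m-c}\le\log_2 n(m,k)\le k^m+m\log_2k.$$

Thus Spohn's number is exponential in the number of possibilities. Already for binary variables it is doubly exponential in the number of variables.

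Now drop the restriction to $k$ values. There are only finitely many patterns over $m$ variables, so some number of ranks depending on $m$ alone suffices for all of them. One might hope that this number is moderate, because whatever is complicated about a pattern could be put into the ranges. The known undecidability results, for database relations (Herrmann, 1995) and for probabilities (Li, 2022; Kühne and Yashfe, 2022), do not speak against this hope. The former, indeed, concern structures with only two grades, possible and impossible. But the hope fails.

**Theorem 3:** Let $\varphi$ be any computable function on the natural numbers. For all sufficiently large $m$ there is an NCF over $m$ variables with finite ranges such that every NCF with the same pattern, whatever its finite ranges, has more than $\varphi(m)$ distinct ranks.

This theorem counts the ranks actually used. So it is not an artefact of insisting on integers.²

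How can independence statements force anything of the kind? Equation (D) is linear, but its terms are minima, and an NCF may attain them where we did not intend. The main task is to control these minima in *every* NCF with a given pattern. For this purpose I introduce an intermediate language.

**Definition 3:** Let $\nu$ be an NCF over a set $J$ of variables, and let $S\subseteq J$. A *best completion* of an $S$-state $x$ is a $J$-state $w$ extending $x$ with $\nu(w)=\nu(x)$. A *table* is an integer-valued function of the $J$-states. A table $f$ is *determinate on $S$* iff, for each $S$-state $x$, it has the same value at all best completions of $x$. This value is written $f[x]$.

**Definition 4:** A *specification* consists of a finite set $J$ of variables, some independence statements about them, finitely many table symbols of which one is distinguished, and finitely many *conditions* of the form

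> on $S$, $E$ does not depend on $R$,

where $R\subseteq S\subseteq J$ and $E$ is an integer linear combination of table symbols. A *solution* consists of finite ranges, an NCF $\nu$ over $J$ satisfying the independence statements, and a table for each symbol, such that:

(a) all tables are determinate on each $S$ occurring in a condition;

(b) for each condition, $E[x]=E[x']$ whenever the $S$-states $x,x'$ agree outside $R$;

(c) all tables vanish at some common $J$-state $o$ with $\nu(o)=0$;

(d) the distinguished table does not vanish everywhere.

The state $o$ is a best completion of each of its restrictions. So a condition with $R=S$ says that $E[x]=0$ for all $S$-states, and I write it as "$E=0$ on $S$". Likewise, "$f$ depends only on $T$" abbreviates the condition that on $J$, $f$ does not depend on $J-T$.

This language can be translated back into independence statements.

**Theorem 4:** Let a specification have $s$ table symbols and coefficients of absolute value at most $\lambda$, where $\lambda\ge1$ is an integer. Then there is a conjunction $p$ of independence statements and one negated independence statement, about $J$ and $2\lambda s+1$ further variables, such that:

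(a) if the specification has a solution, then $p$ is true of an NCF in which $J$ has the ranges of that solution and the further variables are binary;

(b) if $p$ is true of an NCF $\kappa$ with any finite ranges, then the specification has a solution in which each value of each table has the form $r_1-r_2-r_3+r_4$ for ranks $r_1,\dots,r_4$ of $\kappa$.

The idea is to connect $J$ with a new variable along several parallel paths, one for each table, whose effects cancel. Conditioning on some of the paths blocks them and reveals the sum of the tables on the others. The cancellation is also what forces the relevant minima to lie at best completions.

Theorem 3 follows by specifying tables whose values are halved at each step of a computation. Theorem 2 needs more economy, because we must gain a factor $k$ in the exponent for each single variable. There the variables serve as the digits of a counter, and a fixed number of tables is reused for all the carries.³

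To summarize: for fixed ranges a computable bound on the ranks exists, and for $k$-valued variables its logarithm is of the order of the number of possibilities. In terms of the number of variables alone there is a bound, too, but no computable one. Since the negation of $p$ in Theorem 4 is an ordinary inference rule, there are invalid rules which hold for all NCFs below the bounds of Theorems 2 and 3.

The constant $c$ in my construction is large, so the result says nothing about small sets of variables. I also do not know whether $k^{-m}\log_2n(m,k)$ converges.

## Appendix

**Proof of Theorem 1:** Let $d=|\Omega|$, and fix $o\in\Omega$ with $\kappa(o)=0$. For real functions $\mu$ on $\Omega$ consider all linear forms
$$\mu(\omega_1)-\mu(\omega_2)\qquad\text{and}\qquad\mu(\omega_1)-\mu(\omega_2)-\mu(\omega_3)+\mu(\omega_4)$$
with distinct $\omega_i$. Suppose an NCF $\mu$ gives each form the same sign as $\kappa$ does. By the forms of the first kind, $\mu$ and $\kappa$ attain their minima over each set at the same places. So each non-trivial instance of (D) is the vanishing of one and the same form of the second kind for both. Hence they have the same pattern.

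Consider the cone of all $\mu$ with $\mu(o)=0$ at which each form is non-negative if it is so at $\kappa$. The forms are closed under negation, so those vanishing at $\kappa$ vanish on the cone. The cone lies in the non-negative orthant and is thus generated by its extreme rays. Each ray is determined by $d-1$ independent equations with integer coefficient vectors of Euclidean length at most $2$. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $2^{d-1}$.

By Carathéodory's theorem, $\kappa$ is a positive combination of at most $d$ such generators. Let $\mu$ be their sum. A form positive at $\kappa$ is non-negative at all of them and positive at one, hence positive at $\mu$. So $\mu$ is an NCF with the same signs as $\kappa$, and its ranks are at most $d\,2^d$.

&nbsp;

**Proof of Theorem 4:** First replace each symbol $f$ by symbols $f^+_1,\dots,f^+_\lambda,f^-_1,\dots,f^-_\lambda$, with the conditions that $f_i^++f_j^-=0$ on $J$ for all $i,j$. These make the $f^+_i$ copies of one table, which represents $f$, and the $f^-_j$ copies of its negative. So we may assume that the symbols are $g_1,\dots,g_t$ with $t=2\lambda s$, that $g_1$ is distinguished, that $\sum_jg_j=0$ in every solution, and that each $E$ has the form $\sum_{j\in H}g_j$ for some set $H$.

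Let $\mathcal S$ consist of $J$ and the sets $S$ occurring in conditions. Take new variables $B,C_1,\dots,C_t$. Let $p$ be the conjunction of the independence statements of the specification and the following:

(P1) $B\perp J/\{C_1,\dots,C_t\}$;

(P2) $B\perp J$;

(P3) for each $S\in\mathcal S$, the $C_j$ are mutually independent given $S\cup\{B\}$;

(P4) for each condition, with its sets $S,R,H$: $\;B\perp R/(S-R)\cup\{C_j\mid j\notin H\}$;

(P5) not $B\perp J/\{C_2,\dots,C_t\}$.

*Part (a).* Write $\delta(u,v)=0$ if $u=v$, and $\delta(u,v)=1$ otherwise. Given a solution, choose an integer $G>2t\max_{j,w}|g_j(w)|$. For $b,c_j\in\{0,1\}$ put
$$\kappa(w,b,c)=G\nu(w)+\sum_j\big(G\delta(c_j,b)+c_jg_j(w)\big).$$
The minimum over $c_j$ is attained at $c_j=b$. Since $\sum_jg_j=0$, we get $\kappa(w,b)=G\nu(w)$. So $\kappa$ is an NCF satisfying (P2) and the statements of the specification. (P1) holds because no term contains both $b$ and $w$.

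Let $x$ be an $S$-state with $S\in\mathcal S$. By the choice of $G$, the minimum over the extensions of $x$ is attained at a best completion. Thus
$$\kappa(x,b,c)=G\nu(x)+\sum_j\big(G\delta(c_j,b)+c_jg_j[x]\big),$$
which gives (P3). After minimizing over the $c_j$ with $j\in H$, the only term containing both $b$ and $x$ is $b\sum_{j\in H}g_j[x]$. This gives (P4). It also gives (P5), since $g_1$ is not constant.

*Part (b).* Let $p$ be true of $\kappa$. Put $\nu(w)=\kappa(w)$ for $J$-states $w$. Fix $o$ with $\nu(o)=0$ and a value $b_0$ of $B$. Throughout, $x$ is an $S$-state for some $S\in\mathcal S$, the case $S=J$ included.

By (P3) we can write $\kappa(x,b_0,c)=\sum_j\alpha_j(x,c_j)$. By (P1), the difference $\kappa(w,b,c)-\kappa(w,b_0,c)$ does not depend on $w$, and by (P3) for $J$ it has the form $\sum_j\rho_j(b,c_j)$. Minimizing over the extensions of $x$ gives
$$\kappa(x,b,c)=\sum_j\big(\alpha_j(x,c_j)+\rho_j(b,c_j)\big).\tag1$$
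Put $\beta_j(x,b)=\min_{c_j}\big(\alpha_j(x,c_j)+\rho_j(b,c_j)\big)$. By (1) and (P2),
$$\sum_j\beta_j(x,b)=\kappa(x,b)=\nu(x)+\kappa(b).\tag2$$
If $w$ extends $x$, then $\sum_j\alpha_j(x,c_j)\le\sum_j\alpha_j(w,c_j)$ for all $c$. Take any values $b_1,\dots,b_t$ of $B$, add $\sum_j\rho_j(b_j,c_j)$ to both sides, and minimize over $c$. This yields
$$\sum_j\beta_j(x,b_j)\le\sum_j\beta_j(w,b_j).\tag3$$

Now let $w$ be a best completion of $x$. By (2), we have equality in (3) when all $b_j$ equal one value $b'$. Change only $b_i$ to $b$ and subtract that equality. We obtain
$$\beta_i(x,b)-\beta_i(x,b')\le\beta_i(w,b)-\beta_i(w,b').$$
Exchanging $b$ and $b'$ gives the reverse inequality. Hence
$$\beta_i(x,b)-\beta_i(x,b')=\beta_i(w,b)-\beta_i(w,b').\tag4$$

Next, let $c'$ be a state of $\{C_j\mid j\notin H\}$. By (1),
$$\kappa(x,b,c')-\kappa(x,b',c')=\sum_{j\in H}\big(\beta_j(x,b)-\beta_j(x,b')\big)+\sum_{j\notin H}\big(\rho_j(b,c'_j)-\rho_j(b',c'_j)\big).\tag5$$
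The last sum does not depend on $x$. So by (P5) we can fix $b,b'$ such that $\beta_1(w,b)-\beta_1(w,b')$ is not constant in $w$. Define
$$g_j(w)=\beta_j(w,b)-\beta_j(w,b')-\beta_j(o,b)+\beta_j(o,b').$$
By (5) with $H=\{j\}$, each $g_j(w)$ is a combination of four ranks as claimed, and in particular an integer. The $g_j$ vanish at $o$, and $g_1$ does not vanish everywhere. They are determinate by (4). They satisfy the conditions by (4), (5), and (P4).

&nbsp;

**Proof of Theorem 2:** Fix $k\ge2$ and $r\ge1$. I first describe equations which force the ratio $2^{k^r}$, then solve them, and finally turn them into a specification.

*Step 1: The equations.* Let $Q$ consist of a label $*$ and the labels $(j,i)$ with $0\le j\le3$ and $0\le i<k$. Call the subsets of $Q$ *ports*.

Given non-empty finite sets $D_1,\dots,D_r$, the elements of $D_1\times\dots\times D_d$ are the nodes of depth $d$ of a tree ($0\le d\le r$). Suppose that for each node $x$ of depth less than $r$ and each port $e$, a child $x\cdot e$ of $x$ is chosen. Call a function $t$ of nodes and ports *hereditary* iff always $t(x,e)=t(x\cdot e,e)$.

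The unknowns are a constant function $\eta\ne0$ and hereditary functions $h$ and $\gamma_{j,i}$ ($0\le j\le3$, $0\le i\le k$), all integer-valued. Put $\operatorname{in}(x)=h(x,\emptyset)$ and $\operatorname{out}(x)=h(x,\{*\})$. When $j$ is fixed, write $i$ for the label $(j,i)$ and $\gamma_i$ for $\gamma_{j,i}$. Consider:

(In$_i$) $\;\gamma_i(x,\{i\})=\gamma_i(x,\emptyset)+\operatorname{in}(x)$, for $i<k$;

(Out$_i$) $\;\gamma_i(x,\{i-1\})=\gamma_i(x,\{i-1,*\})=\gamma_i(x,\{*\})+\operatorname{out}(x)$, for $i>0$;

(Join$_i$) $\;\gamma_i(x,\emptyset)=\gamma_i(x,\{*\})$ and $\gamma_i(x,\{i-1\})=\gamma_i(x,\{i-1,i\})=\gamma_i(x,\{i\})$, for $0<i<k$.

For each $d=1,\dots,r$, with $j\equiv d$ modulo $4$, we require:

(T1) all (In$_i$) and (Out$_i$) hold at depth $d$;

(T2) each of $\gamma_i(\cdot,\emptyset)$ and $\gamma_i(\cdot,\{*\})$ takes equal values at siblings of depth $d$;

(T3) (In$_0$), (Out$_k$), and all (Join$_i$) hold at depth $d-1$.

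In addition we require:

(T4) $\operatorname{out}(x)=2\operatorname{in}(x)$ at depth $r$, and $\operatorname{in}(x)=\eta(x,\{*\})$ at the root.

Let $x$ have depth $d-1$, and put $y_i=x\cdot\{i\}$. By (T2) and heredity, $\gamma_i(\cdot,\emptyset)$ has the same value at $x$ and at all its children, and so has $\gamma_i(\cdot,\{*\})$. Hence (T1) gives
$$\operatorname{in}(y_i)=\gamma_i(x,\{i\})-\gamma_i(x,\emptyset),\qquad\operatorname{out}(y_{i-1})=\gamma_i(x,\{i-1\})-\gamma_i(x,\{*\}).$$
Then (T3) gives
$$\operatorname{in}(x)=\operatorname{in}(y_0),\qquad\operatorname{out}(y_{i-1})=\operatorname{in}(y_i)\quad(0<i<k),\qquad\operatorname{out}(y_{k-1})=\operatorname{out}(x).$$
So, if $\operatorname{out}=\rho\cdot\operatorname{in}$ throughout depth $d$, then $\operatorname{out}=\rho^k\cdot\operatorname{in}$ throughout depth $d-1$. With (T4), we have on any tree whatever
$$\operatorname{out}(\text{root})=2^{k^r}\eta.\tag6$$

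*Step 2: A solution with all $D_d=\{0,\dots,k-1\}$.* We give each port $e$ a sequence of digits $\sigma^e_1,\sigma^e_2,\dots$ of period $4$. For $x$ of depth $d-1$, the child $x\cdot e$ is $x$ followed by $\sigma^e_d$. A hereditary function may then be chosen freely at the leaves and is determined by that choice.

The sequence of $\emptyset$ is constantly $0$, and that of $\{*\}$ is constantly $k-1$. For each $j$, the equations use $3k-1$ further ports, of the forms $\{i\}$, $\{i,*\}$, and $\{i-1,i\}$. Give each of them the digit $i$ at the positions $d\equiv j$. Call the three digits following such a position the *signature* of the port. Since $3k+1\le k^3$, we can make the signatures of all $3k+1$ ports used for $j$ distinct. Unused ports get arbitrary sequences.

Read a leaf $a$ as a numeral in base $k$ with value $[a]$, the first digit being the most significant. Put $\eta=1$, $h(a,\{*\})=2^{[a]+1}$, and $h(a,e)=2^{[a]}$ for all other $e$. Then (T4) holds. Writing $xi$ for $x$ followed by the digit $i$, we also have
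$$\operatorname{in}(x)=\operatorname{in}(x0),\qquad\operatorname{out}(x(i-1))=\operatorname{in}(xi),\qquad\operatorname{out}(x(k-1))=\operatorname{out}(x).\tag7$$

Now fix $j$ and $i$. For each $d\equiv j$ with $1\le d\le r$, each node $x$ of depth $d-1$, and each child $y$ of $x$, we prescribe
$$\gamma_i(y,e)=\theta(x)+\begin{cases}0&\text{for }e=\emptyset\text{ and }e=\{*\},\\ \operatorname{in}(y)&\text{for }e=\{i\},\\ \operatorname{out}(y)&\text{for }e=\{i-1\}\text{ and }e=\{i-1,*\},\\ \operatorname{in}(xi)&\text{for }e=\{i-1,i\},\end{cases}$$
as far as these ports exist. The integers $\theta(x)$ are still to be chosen. A hereditary function with these values satisfies (T1) and (T2) by inspection. It satisfies (T3) by (7) and the choice of the digits at position $d$.

It remains to make the prescriptions at depths $d$ and $d+4$ compatible with heredity. The value prescribed at $(y,e)$ must equal the one prescribed at $(x'\cdot e,e)$, where $x'$ is $y$ followed by the signature of $e$. Since the signatures are distinct, each $x'$ of depth $d+3$ arises from at most one pair $(y,e)$. So at most one equation constrains $\theta(x')$, and we can choose these integers in the order of increasing depth.

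Finally, give each leaf the values prescribed for its ancestor at the greatest depth $d\equiv j$, and the value $0$ where nothing is prescribed. The resulting hereditary function has all the prescribed values.

*Step 3: The specification.* $J$ consists of the variables $A_1,\dots,A_r$, a variable $Z$, and four variables $F_q,U_q,Y_{q,0},Y_{q,1}$ for each $q\in Q$. Let $A$, $F$, $U$, and $Y$ be the sets of the variables so lettered. Identify a port $e$ with its characteristic vector $(e_q)$, and put
$$W=U\cup\{Z\},\qquad S_d=W\cup F\cup\{A_1,\dots,A_d\},\qquad Y_e=\{Y_{q,e_q}\mid q\in Q\}.$$
The independence statements are:

(I1) $Y\perp F\cup A/W$;

(I2) $A$ and the sets $\{F_q,Y_{q,0},Y_{q,1}\}$, $q\in Q$, are mutually independent.

The *main* table symbols are $\eta$, $h$, the $\gamma_{j,i}$, and some further symbols $t$ to be introduced presently. The distinguished symbol is $\eta$, and it is required to depend only on $W$.

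Each equation in (T1), (T3), and (T4) has the form $E(x,e)=E'(x,e')$, where $E$ and $E'$ are linear combinations of the unknowns and the ports $e,e'$ differ in just one label $q$. For each such equation take a new symbol $t$. Record the two *port equations* "$t-E$ vanishes at $e$" and "$t-E'$ vanishes at $e'$". For each depth $d$ at which the equation is required, add the condition

(C1) on $S_d$, $t$ does not depend on $F_q$.

Similarly, for each function $\gamma_{j,i}(\cdot,e)$ in (T2) take a new symbol $t$, and record the port equation "$t-\gamma_{j,i}$ vanishes at $e$". For the depths concerned, add the condition

(C2) on $S_d$, $t$ does not depend on $A_d$.

Finally, for each recorded port equation "$E$ vanishes at $e$", take an *auxiliary* symbol $T$ with the conditions

(C3) $T$ depends only on $A\cup F\cup Y_e$; $\quad E-T=0$ on $S_r$; $\quad T=0$ on $A\cup Y_e$.

One symbol serves all the depths at which its equation is required, and we introduce the symbols for all four $j$. So the number of symbols depends only on $k$. The coefficients have absolute value at most $2$.

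*The specification has a solution.* Start from Step 2. Let each new function $t$ take the values demanded by its port equations at the one or two ports concerned, and $0$ at all other ports. Let the $A_d$ range over $\{0,\dots,k-1\}$ and all other variables over $\{0,1\}$, so that the $F$-states are the ports $e$. Put
$$\nu=\sum_q\Big(\delta(e_q,u_q)+\sum_{v=0,1}y_{q,v}\big(1+\delta(u_q,v)\big)\Big)+z\Big(1+3\sum_{q,v}(1-y_{q,v})+\sum_d\delta(a_d,\sigma^e_d)\Big).$$
No term links $Y$ with $F\cup A$, so (I1) holds. Minimizing over $z$ leaves just the first sum, so (I2) holds.

Interpret each main symbol by $z$ times the value of the corresponding function at $(a,e)$. Interpret the auxiliary symbol for "$E$ vanishes at $e'$" by $E(a,e)$ times the product of the values of the variables in $Y_{e'}$. All tables vanish at the zero state, which has rank $0$. The best completions are as follows.

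(i) An $S_d$-state with $z=0$ is completed by setting all $y_{q,v}=0$. All tables vanish there.

(ii) An $S_d$-state with $z=1$, port $e$, and node $x$ has a unique best completion: all $y_{q,v}=1$, and the missing digits follow $\sigma^e$. So each main table has the value of its function at $(x,e)$, and each auxiliary table agrees with its $E$.

(iii) An $(A\cup Y_e)$-state is completed with $z=0$ and with $0$ for all variables in $Y-Y_e$. If all variables in $Y_e$ have the value $1$, then $F$ is completed to $e$. Since the port equations hold, all tables vanish there.

Hence the tables are determinate and satisfy (C1)–(C3). The distinguished table is $z$, as required.

*Each solution satisfies (6).* Take any solution, with any ranges. Choose a $W$-state $s$ at which $\eta\ne0$, and a $Y$-state $y$ with $\nu(s,y)=\nu(s)$. By (I1), $(s,y,f,a)$ is a best completion of $(s,f,a)$ for all $F$-states $f$ and $A$-states $a$.

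For each $q$ and $v$ choose a value $f_{q,v}$ of $F_q$ with $\nu(y_{q,v},f_{q,v})=\nu(y_{q,v})$. For a port $e$, let $f^e$ be the $F$-state with the components $f_{q,e_q}$, and let $y_e$ be the restriction of $y$ to $Y_e$. By (I2), $\nu(a,y_e,f^e)=\nu(a,y_e)$ for every $a$. So some best completion of $(a,y_e)$ extends $f^e$. For a port equation "$E$ vanishes at $e$", the three conditions in (C3) therefore give
$$E[s,f^e,a]=T(a,f^e,y_e)=0\qquad\text{for all }a.\tag8$$

Let $D_d$ be the range of $A_d$. For each main table $t$ put $t(x,e)=t[s,f^e,x]$. If $x$ has depth $d<r$, choose a best completion of $(s,f^e,x)$, and let $x\cdot e$ consist of its first $d+1$ digits. The same state is a best completion of $(s,f^e,x\cdot e)$. So all these functions are hereditary, and by (8) the port equations hold at all nodes.

If $e$ and $e'$ differ only in $q$, then $f^e$ and $f^{e'}$ differ at most in $F_q$. Thus (C1), (C2), and the port equations yield (T1)–(T4), with $\eta$ a non-zero integer constant. This proves (6).

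Now apply Theorem 4. The conjunction $p$ has $r+c_0$ variables, where $c_0$ depends only on $k$. It is true of an NCF whose variables are $k$-valued or binary. We make the binary ones $k$-valued by duplicating a value, which does not change the pattern. Any NCF $\kappa$ with this pattern satisfies $p$. By (6) and Theorem 4(b), $2\max\kappa\ge2^{k^r}$, and so $\max\kappa\ge2^{k^{r-1}}$. Taking $c=c_0+1$ and $r=m-c_0$ proves the lower bound. The upper bound is Theorem 1.

&nbsp;

**Proof of Theorem 3:** Consider a deterministic machine with two stacks. An instruction $(q,u_1,u_2)\to(q',v_1,v_2)$, with words $u_i,v_i$, takes any configuration $(q,u_1z_1,u_2z_2)$ to $(q',v_1z_1,v_2z_2)$. At most one instruction applies to each configuration. The machine starts in state $q_0$ with empty stacks and halts when no instruction applies. Such machines simulate Turing machines.

Add a third stack on which each instruction pushes its own name. Thus $u_3$ is empty and $v_3$ is that name. Suppose that the machine halts after $N$ steps.

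*The specification.* For $i=1,2,3$ take a variable $X_i$ and a variable $Y_{i,a}$ for each letter $a$, names of instructions included. Require these three groups of variables to be mutually independent. Call a symbol *plain* if it is required to depend only on $\{X_1,X_2,X_3\}$. Take a plain symbol $f_q$ for each state $q$, with $f_{q_0}$ distinguished.

Given a plain symbol $f$ and a letter $a$, we may introduce a plain symbol $f'$ and a symbol $g$ with the conditions

(S) $g$ depends only on $\{Y_{1,a},X_2,X_3\}$; $\quad g-f=0$ on $\{Y_{1,a},X_2,X_3\}$; $\quad g-f'=0$ on $\{X_1,X_2,X_3\}$.

To see what this means, take any solution. For each value $x$ of $X_1$ choose a value $y$ of $Y_{1,a}$ with $\nu(x,y)=\nu(x)$, and then a value $a\cdot x$ of $X_1$ with $\nu(a\cdot x,y)=\nu(y)$. These choices depend on $\nu$ alone. By the independence of the groups, some best completion of $(x,x_2,x_3)$ contains $y$, and some best completion of $(y,x_2,x_3)$ contains $a\cdot x$. So (S) gives
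$$f'(x,x_2,x_3)=g(y,x_2,x_3)=f(a\cdot x,x_2,x_3).$$

The same can be done for the other two stacks. Let words act by $(au)\cdot x=a\cdot(u\cdot x)$, the empty word acting trivially. Iterating (S), we obtain symbols for the two tables in
$$f_q(u_1\cdot x_1,\,u_2\cdot x_2,\,u_3\cdot x_3)=2f_{q'}(v_1\cdot x_1,\,v_2\cdot x_2,\,v_3\cdot x_3).\tag9$$
For each instruction we add (9) as a condition on $J$. The numbers of variables and of symbols are at most linear in the size of the machine, and the coefficients have absolute value at most $2$.

*The specification has a solution.* Let $\ell$ bound the lengths of all stacks during the run. Let each variable range over the words of length at most $\ell$ and a further value $\infty$, with $|\infty|=\ell+1$. Put $a\cdot x=ax$ if $|x|<\ell$, and $a\cdot x=\infty$ otherwise. Let $\nu$ be the sum over the three groups of
$$2(\ell+1-|x|)+\sum_a\pi_a(x,y_a).$$
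Here $\pi_a(x,y)$ is $0$ if $y=a\cdot x$, is $1$ if $y=x\ne a\cdot x$, and is $2\ell+4$ otherwise.

Within a group, the unique best completion of $x$ has $y_a=a\cdot x$ for all $a$. The unique best completion of a single value $y$ of $Y_{i,a}$ has $x=y$. For $y=\infty$ this is clear. For a word $y$, the choice $x=y$ costs $2(\ell+1-|y|)+1$, a choice with $ax=y$ costs one more, and any other choice costs at least $2\ell+4$. So all tables are determinate on the sets used, and (S) is satisfied by putting $g(y,x_2,x_3)=f(y,x_2,x_3)$ and $f'(x,x_2,x_3)=f(a\cdot x,x_2,x_3)$.

Put $f_q(x_1,x_2,x_3)=2^{N-\tau}$ if $(q,x_1,x_2,x_3)$ is the configuration after $\tau$ steps, and $0$ otherwise. This is well defined, since $\tau$ is the length of the third stack. If the left side of (9) is non-zero, the instruction is executed at that configuration, and (9) holds. If the right side is non-zero, the third stack shows that its configuration was reached by this very instruction, and again (9) holds. All tables vanish where every variable has the value $\infty$, and this state has rank $0$. Finally, $f_{q_0}$ is non-zero at the empty stacks.

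*Each solution has many table values.* In any solution choose $(x_1,x_2,x_3)$ at which $f_{q_0}$ is non-zero. If $(q,z_1,z_2,z_3)$ is the configuration after $\tau$ steps, then (9) gives by induction
$$f_q(z_1\cdot x_1,\,z_2\cdot x_2,\,z_3\cdot x_3)=2^{-\tau}f_{q_0}(x_1,x_2,x_3).$$
So the tables take at least $N+1$ distinct values. By Theorem 4, the conjunction $p$ is true of some NCF, and every NCF of which it is true has at least $(N+1)^{1/4}$ distinct ranks.

Now let $\varphi$ be computable; we may assume it to be non-decreasing. For each $b\ge1$ there is a machine of size linear in $b$ which writes down $b$, computes $\varphi(b^2)^4$, runs for at least that many steps, and halts. Its conjunction $p$ has at most $Cb$ variables, where $C$ does not depend on $b$. For large $m$ put $b=\lfloor m/C\rfloor$, so that $b^2\ge m$. Take an NCF of which $p$ is true, and add variables on which it does not depend until there are $m$. Every NCF with the same pattern satisfies $p$ and thus has more than $\varphi(b^2)\ge\varphi(m)$ distinct ranks.

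## Notes

¹ The argument is the usual estimate for small solutions of linear systems; cf. Schrijver (1986). Spohn makes a parallel conjecture about probabilities with bounded denominators. Their equations are not linear, and I do not treat them here.

² The proof of Theorem 4(b) works unchanged for real-valued ranking functions over finite ranges, yielding real-valued tables. So the count of distinct ranks in Theorem 3 applies to such functions as well.

³ The computational devices are old. Keeping a history to make a computation reversible is familiar from Bennett (1973), and the last paragraph of the proof of Theorem 3 is the busy beaver argument of Radó (1962). Building doubly exponential quantities by reusing one level of a construction at the next is familiar from Mayr and Meyer (1982). What is added here is Theorem 4, the specifications, and the reuse of tables which makes the exponent in Theorem 2 sharp.
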